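\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\kc}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\title[Maximal distances to independence]{A short proof of the maximal distances to
independence for $d$-dimensional copulas with uniform $(d-1)$-marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kokol Bukov\v{s}ek, Stopar and Trutschnig recently showed that, among $d$-dimensional
copulas with uniform $(d-1)$-dimensional marginals, the largest distance to the product
copula is $2^{-d}$ in the uniform metric $d_\infty$ and $\frac13$ in the conditioning-based
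metric $D_1$. We give a short, self-contained proof of both results for every $d\geq2$.
The two upper bounds follow from one chain of inequalities, obtained by multiplying a
centered indicator with a random sign. A single, well-known parity construction
attains both.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{KST}, continuing the comparison of pairwise and mutual independence in
\cite{NeUb12}, Kokol Bukov\v{s}ek, Stopar and Trutschnig studied the family
$\kc_d^{\Pi_{d-1}}$ of copulas of $d$ uniform random variables, any $d-1$ of which are
independent. Their main results (Theorems 3.2 and 3.7 there) state that
\[
\Delta_{D_1}:=\sup\Big\{D_1(A,\Pi_d):\,A\in\kc_d^{\Pi_{d-1}}\Big\}=\tfrac13
\]
for $d\geq3$, that
\[
\Delta_{d_\infty}:=\sup\Big\{d_\infty(A,\Pi_d):\,A\in\kc_d^{\Pi_{d-1}}\Big\}=\tfrac1{2^d}
\]
for $d\geq2$, and that both values are attained. The two proofs in \cite{KST} are separate.
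The first combines addition modulo $1$ with the description of the maximizers of
$D_1(\cdot,\Pi_d)$ taken from \cite{GJT}. The second determines the pointwise envelopes of
$\kc_d^{\Pi_{d-1}}$ from $2^d$ rectangle inequalities, realizes them by extending
subcopulas, and then maximizes them via a geometric mean over $2^{d-1}$ sets of indices.
(For related sharp bounds concerning $d$ events, any $d-1$ of which are independent, see
\cite{NRT}.)

We show that none of these steps is needed. Every $A\in\kc_d^{\Pi_{d-1}}$ satisfies
\[
2^{d-1}\,\big|A(\mathbf{u},y)-\Pi_d(\mathbf{u},y)\big|
\;\leq\;\int_{[0,1]^{d-1}}\big|K_A(\mathbf{x},[0,y])-y\big|\,d\lambda_{d-1}(\mathbf{x})
\;\leq\;2y(1-y),
\]
where $K_A$ is the Markov kernel of $A$. The integral of the right-hand side over $[0,1]$
is $\frac13$ and its maximum is $\frac12$, which gives both upper bounds. One exchangeable
copula attains both of them. The argument uses only conditional expectation and binary
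expansions. It bypasses the pointwise envelopes in \cite[Proposition 3.5]{KST}, which are
of independent interest and are not reproved here.

Our contribution is the first inequality of the chain and its use as a replacement for the
envelopes. Without the factor $2^{d-1}$ this inequality underlies
\cite[Proposition 4.4]{GJT}, and for $d=2$ it is a standard estimate from the theory of
mixing coefficients. Its proof uses the familiar principle that polynomials of low degree
cannot detect the difference between limited and full independence, see, e.g., \cite{BGP}.
The second inequality is the known reason for the bound $D_1(A,\Pi_d)\leq\frac13$, see
\cite{tru11,GJT}; we include its one-line proof. The extremal copula is known as well:
it is Bernstein's parity example, applied to each binary digit. Up to reflecting one
coordinate, it appears in \cite[Example 5.5]{Hum} and \cite[Theorem 4.3]{DFT}, and for
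$d=3$ in \cite{GKZ}. For $d=3$, a copula maximizing both distances is described in
\cite[Example 3.8]{KST} by means of iterated function systems.

Section \ref{sec:2} recalls the necessary definitions, and Section \ref{sec:3} contains
the proofs.

\section{Notation and Preliminaries}\label{sec:2}

We follow the notation of \cite{KST} and fix $d\geq2$. Vectors are set in bold,
$[n]:=\{1,\ldots,n\}$, and $\lambda_n$ is the Lebesgue measure on $[0,1]^n$, with
distribution function $\Pi_n(\mathbf{v})=v_1\cdots v_n$. A $d$-dimensional \emph{copula}
$A$ is the distribution function, restricted to $[0,1]^d$, of a random vector
$(\mathbf{X},Y)=(X_1,\ldots,X_{d-1},Y)$ whose coordinates are uniform on $[0,1]$. In this
case we write $(\mathbf{X},Y)\sim A$. The copula belongs to $\kc_d^{\Pi_{d-1}}$ if any
$d-1$ of the $d$ coordinates are independent; for $d=2$ this is no restriction. We call
$A$ \emph{completely dependent} if $Y=g(\mathbf{X})$ almost surely for some Borel function
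$g$, and \emph{exchangeable} if permuting the coordinates does not change $A$.

The \emph{Markov kernel} $K_A$ is a regular conditional distribution of $Y$ given
$\mathbf{X}$ (see \cite{Kal}). Thus, for every $y\in[0,1]$, we have
$K_A(\mathbf{X},[0,y])=\E(\mathbf{1}_{\{Y\leq y\}}\,|\,\mathbf{X})$ almost surely. For the
product copula we may take $K_{\Pi_d}(\mathbf{x},[0,y])=y$. If $A\in\kc_d^{\Pi_{d-1}}$,
then $\mathbf{X}$ has distribution $\lambda_{d-1}$, so
\begin{equation}\label{eq:phi}
\phi_A(y):=\int_{[0,1]^{d-1}}\big|K_A(\mathbf{x},[0,y])-y\big|\,d\lambda_{d-1}(\mathbf{x})
=\E\,\big|\E\big(\mathbf{1}_{\{Y\leq y\}}-y\,\big|\,\mathbf{X}\big)\big|.
\end{equation}
The two distances from $A$ to $\Pi_d$ are, by definition,
\[
d_\infty(A,\Pi_d)=\max_{\mathbf{v}\in[0,1]^d}\big|A(\mathbf{v})-\Pi_d(\mathbf{v})\big|,
\qquad
D_1(A,\Pi_d)=\int_0^1\phi_A(y)\,dy.
\]

\section{Main results}\label{sec:3}

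We begin with the chain of inequalities.

\begin{lemma}\label{lem:chain}
Let $d\geq2$, $A\in\kc_d^{\Pi_{d-1}}$, $\mathbf{u}\in[0,1]^{d-1}$ and $y\in[0,1]$. Then
\begin{equation}\label{eq:chain}
2^{d-1}\,\big|A(\mathbf{u},y)-\Pi_d(\mathbf{u},y)\big|\leq\phi_A(y)\leq2y(1-y).
\end{equation}
If $A$ is completely dependent, then the second inequality is an equality.
\end{lemma}

\begin{proof}
Let $(\mathbf{X},Y)\sim A$ and set
\[
Z:=\mathbf{1}_{\{Y\leq y\}}-y,\qquad
S:=\prod_{i=1}^{d-1}\big(2\cdot\mathbf{1}_{\{X_i\leq u_i\}}-1\big)\in\{-1,1\}.
\]
Multiply out the product $S$. Apart from the leading term
$2^{d-1}\prod_{i=1}^{d-1}\mathbf{1}_{\{X_i\leq u_i\}}$, each term involves at most $d-2$ of
the $X_i$ and is therefore independent of $Z$. Since $\E Z=0$, only the leading term
contributes to $\E(SZ)$, so
\[
\E(SZ)=2^{d-1}\big(A(\mathbf{u},y)-y\,\Pi_{d-1}(\mathbf{u})\big)
=2^{d-1}\big(A(\mathbf{u},y)-\Pi_d(\mathbf{u},y)\big).
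\]
On the other hand, $S$ is a function of $\mathbf{X}$ with $|S|=1$, hence
\[
|\E(SZ)|=\big|\E\big(S\,\E(Z\,|\,\mathbf{X})\big)\big|
\leq\E\,\big|\E(Z\,|\,\mathbf{X})\big|\leq\E|Z|=2y(1-y).
\]
By \eqref{eq:phi}, this is \eqref{eq:chain}. If $A$ is completely dependent, then
$\E(Z\,|\,\mathbf{X})=Z$ almost surely, so the last inequality is an equality.
\end{proof}

Next we recall the parity construction, together with a proof of the properties we need.

\begin{lemma}\label{lem:parity}
For every $d\geq2$ there is an exchangeable, completely dependent copula
$B\in\kc_d^{\Pi_{d-1}}$ with $B(\frac12,\ldots,\frac12)=0$.
\end{lemma}

\begin{proof}
Let $H\subseteq\{0,1\}^d$ be the set of vectors with an odd number of ones. Take
independent random vectors $\boldsymbol{\xi}_1,\boldsymbol{\xi}_2,\ldots$, each uniform on
$H$, and let $B$ be the distribution function of
\[
\mathbf{U}=(U_1,\ldots,U_d):=\sum_{k=1}^\infty2^{-k}\boldsymbol{\xi}_k .
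\]
Deleting any one coordinate maps $H$ bijectively onto $\{0,1\}^{d-1}$. Consequently, the
binary digits of any $d-1$ of the $U_i$ are independent fair bits, so these $d-1$ variables
are independent and uniform on $[0,1]$. Thus $B\in\kc_d^{\Pi_{d-1}}$, and $B$ is
exchangeable because $H$ is invariant under permutations of the coordinates.

Almost surely no $U_i$ is a dyadic rational, and then its digits can be read off as
$\lfloor2^kU_i\rfloor\bmod2$. By parity, the $k$-th digits of $U_1,\ldots,U_{d-1}$
determine the $k$-th digit of $U_d$, so $B$ is completely dependent. Finally,
$\boldsymbol{\xi}_1\neq\mathbf{0}$, so almost surely some $U_i$ exceeds $\frac12$. This
means that $B(\frac12,\ldots,\frac12)=0$.
\end{proof}

Both main results of \cite{KST} now follow at once.

\begin{theorem}\label{thm:main}
For every $d\geq2$ we have $\Delta_{D_1}=\frac13$ and $\Delta_{d_\infty}=\frac1{2^d}$. Both
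suprema are attained by the copula $B$ from Lemma \ref{lem:parity}.
\end{theorem}

\begin{proof}
For every $A\in\kc_d^{\Pi_{d-1}}$, Lemma \ref{lem:chain} gives
\[
D_1(A,\Pi_d)\leq\int_0^12y(1-y)\,dy=\frac13,\qquad
d_\infty(A,\Pi_d)\leq\frac1{2^{d-1}}\max_{y\in[0,1]}2y(1-y)=\frac1{2^d}.
\]
For $A=B$, the first bound is an equality because $B$ is completely dependent, and the
second because $B(\frac12,\ldots,\frac12)=0$ while
$\Pi_d(\frac12,\ldots,\frac12)=\frac1{2^d}$.
\end{proof}

We also recover \cite[Corollary 3.3]{KST}. Let $\Sigma_d$ be the group of permutations of
$[d]$, and for $\varepsilon\in\Sigma_d$ let $A^\varepsilon$ be the copula $A$ with its
coordinates permuted by $\varepsilon$.

\begin{corollary}
For every $d\geq2$ we have
\[
\max_{A\in\kc_d^{\Pi_{d-1}}}\ \min_{\varepsilon\in\Sigma_d}D_1(A^\varepsilon,\Pi_d)=\tfrac13 .
\]
\end{corollary}

\begin{proof}
The family $\kc_d^{\Pi_{d-1}}$ is closed under permuting coordinates, and
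$B^\varepsilon=B$ for every $\varepsilon\in\Sigma_d$. Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
For $A=B$ and $(\mathbf{u},y)=(\frac12,\ldots,\frac12)$, all three terms in
\eqref{eq:chain} equal $\frac12$, so the factor $2^{d-1}$ cannot be increased. The chain
also identifies all maximizers of the uniform distance. Indeed, for
$A\in\kc_d^{\Pi_{d-1}}$ any coordinate can play the role of $y$, so
\[
\big|A(\mathbf{v})-\Pi_d(\mathbf{v})\big|\leq2^{2-d}\min_{j\in[d]}v_j(1-v_j),
\qquad\mathbf{v}\in[0,1]^d .
\]
The right-hand side reaches $2^{-d}$ only at the center of the cube. Hence
$d_\infty(A,\Pi_d)=2^{-d}$ if and only if $A(\frac12,\ldots,\frac12)\in\{0,2^{1-d}\}$.
\end{remark}

\begin{thebibliography}{10}

\bibitem{BGP}
I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled, \emph{On $k$-wise independent distributions
and Boolean functions}, preprint, arXiv:1201.3261, 2012.

\bibitem{DFT}
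N.P.~Dietrich, J.~Fern\'andez S\'anchez, and W.~Trutschnig, \emph{On $d$-stochastic
measures with fractal support and uniform $(d-1)$-marginals, and related results},
preprint, arXiv:2604.08505, 2026.

\bibitem{GKZ}
N.A.~Gladkov, A.V.~Kolesnikov, and A.P.~Zimin, \emph{On multistochastic Monge--Kantorovich
problem, bitwise operations, and fractals}, Calc. Var. Partial Differential Equations
\textbf{58} (2019), Paper No.~173.

\bibitem{GJT}
F.~Griessenberger, R.R.~Junker, and W.~Trutschnig, \emph{On a multivariate copula-based
dependence measure and its estimation}, Electron. J. Stat. \textbf{16} (2022), no.~1,
2206--2251. Numbering as in arXiv:2109.12883.

\bibitem{Hum}
C.~Hummel, \emph{Shaping tail dependencies by nesting box copulas}, preprint,
arXiv:0906.4853, 2009.

\bibitem{Kal}
O.~Kallenberg, \emph{Foundations of modern probability}, third ed., Springer, Cham, 2021.

\bibitem{KST}
D.~Kokol Bukov\v{s}ek, N.~Stopar, and W.~Trutschnig, \emph{How far are $d$-dimensional
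copulas with uniform $(d-1)$-marginals from (total) independence?}, preprint,
arXiv:2608.18286, 2026.

\bibitem{NRT}
K.~Natarajan, A.~Ramachandra, and C.~Tan, \emph{Probability bounds for $n$ random events
under $(n-1)$-wise independence}, Oper. Res. Lett. \textbf{51} (2023), no.~1, 116--122.

\bibitem{NeUb12}
R.B.~Nelsen and M.~\'Ubeda-Flores, \emph{How close are pairwise and mutual independence?},
Statist. Probab. Lett. \textbf{82} (2012), no.~10, 1823--1828.

\bibitem{tru11}
W.~Trutschnig, \emph{On a strong metric on the space of copulas and its induced dependence
measure}, J. Math. Anal. Appl. \textbf{384} (2011), no.~2, 690--705.

\end{thebibliography}

\end{document}
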